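# Edge Agreements without Redundancy: A Sharp Threshold for the Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Mou analyze distributed optimization under edge agreements on well-configured networks, in which no scalar agreement is redundant. This paper asks how much speed that assumption costs on a prescribed graph. For $m$ agents in $\mathbb R^n$, $n\ge2$, every expander carries well-configured agreements that fix a formation at rate $\Omega(1/\log^2m)$. On almost every regular graph of large fixed degree, the best rate is $\Theta(1/\log^2m)$ for every budget from $nm-n$ to $nm-1$ scalar agreements, and it jumps to $\Theta(1)$ at exactly $nm$.

## 1. Introduction

An edge agreement asks two neighboring agents to satisfy $A_{ij}(x_i-x_j)=b_{ij}$, where $A_{ij}$ may have low rank. Lu and Mou [1] give continuous-time algorithms that reach such agreements and optimize subject to them. Their analysis assumes a *well-configured* network, which means that the scalar constraints are linearly independent. Zhu, Lin, Liu and Morse [2] use the same term for a different property, namely that local agreement implies consensus. Spectral properties of the associated matrix-weighted Laplacians are studied by Hansen [3].

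For ordinary consensus, independence is expensive. It confines the constraints to a spanning tree, and a bounded-degree tree converges at rate $O(1/m)$. The published constructions we know of that keep a constant rate at bounded degree spend a number of redundant constraints proportional to $m$. These include spectral sparsifiers [4] and, closest to our setting, the $(2d+1)$-regular rigidity expanders of Lew, Nevo, Peled and Raz [5], which concern distance constraints on a graph built for the purpose.

This paper takes the communication graph as given and asks how fast non-redundant edge agreements can be. For $n\ge2$ it proves three results.

1. Every graph with vertex expansion $h$ carries well-configured agreements of rate at least $ch^6/\log^2m$.
2. On bounded-degree graphs that are nearly trees up to a logarithmic radius, any system of fewer than $nm$ scalar agreements has rate $O(1/\log^2m)$.
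3. On good spectral expanders, $nm$ scalar agreements give a constant rate. Only $n$ of them are redundant, however large the network is.

The proofs borrow several ideas. Kyng and Zhang [6] showed that two-coordinate difference constraints can encode averaging equations; our encoding differs in needing no short cycles. The upper bound is a quantitative, elementary form of the covering-space index argument of Atiyah and Higson, as used by Willett and Yu [7]. We also use the minor-embedding procedure of Krivelevich and Nenadov [8], the flow rounding of Chen et al. [9], and a theorem of Marcus, Spielman and Srivastava [10].

Section 2 states the problem and Section 3 collects preliminaries. Section 4 proves the three results. Section 5 applies them to formation control and optimization.

***Notations.*** A prime denotes transposition, $\|\cdot\|$ is the Euclidean or spectral norm, and $e_k$ is a coordinate vector. For a vertex set $S$, $N(S)$ is the set of vertices outside $S$ with a neighbor in $S$. Balls in a graph are induced subgraphs. The positive constants $c,C$ may change from line to line.

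## 2. Problem Formulation

Let $\mathbb G=(\mathcal V,\mathcal E)$ be a connected graph with $m\ge2$ agents and maximum degree $\Delta$. Agent $i$ has state $x_i\in\mathbb R^n$, and $x^\circ$ is a target formation. A *design* assigns to each edge a matrix $A_{ij}=A_{ji}$, possibly zero, and the agreement
$$A_{ij}(x_i-x_j)=A_{ij}(x^\circ_i-x^\circ_j).\tag{1}$$
Its *size* is the number of scalar agreements, $\sum_{\mathcal E}\operatorname{rank}A_{ij}$.

As in [1], let $P_{ij}$ be the orthogonal projection onto the row space of $A_{ij}$, let $\bar P=\operatorname{diag}\{P_{ij}\}$, and let $\bar H=H\otimes I_n$, where $H$ is the incidence matrix. Put $L=\bar H'\bar P\bar H$. Then
$$x'Lx=\sum_{(i,j)\in\mathcal E}\|P_{ij}(x_i-x_j)\|^2,\qquad \|L\|\le2\Delta,$$
and the edge-agreement algorithm of [1] is
$$\dot x=-L(x-x^\circ).\tag{2}$$

Let $\mathcal C=\mathbf 1\otimes\mathbb R^n$ be the space of translations. The *rate* of the design is
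$$\gamma=\min_{x\notin\mathcal C}\frac{x'Lx}{\operatorname{dist}(x,\mathcal C)^2}.$$
It is positive exactly when (1) fixes the formation up to translation. In that case it is the worst-case convergence exponent of (2).

The **problem of interest** is to determine
$$\gamma_n(\mathbb G,R)=\sup\{\gamma:\ \text{designs on }\mathbb G\text{ of size at most }R\}.$$

**Remark 1.** Suppose that $A_{ij}=I_n$ on $m-1+k$ edges forming a connected spanning subgraph, and $A_{ij}=0$ elsewhere. A spanning tree of this subgraph has an edge whose two sides each contain at least $(m-1)/\Delta$ agents. Testing the indicator of one side gives $\gamma\le2\Delta(k+1)/(m-1)$. So ordinary consensus needs linearly many redundant edges for a constant rate. This also covers the case $n=1$.

## 3. Preliminary Results

The well-configured condition of [1] is $\ker\bar H'\cap\operatorname{image}\bar P=0$.

**Lemma 1.** *A design of positive rate has size at least $n(m-1)$, with equality if and only if it is well-configured.*

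*Proof.* A positive rate gives $\operatorname{rank}\bar H'\bar P=n(m-1)$. The size is $\operatorname{rank}\bar P$, which exceeds this by $\dim(\ker\bar H'\cap\operatorname{image}\bar P)$. ∎

The *vertex expansion* $h$ is the largest number in $(0,1]$ such that $|N(S)|\ge h|S|$ whenever $|S|\le m/2$. Every vertex set satisfies
$$|N(S)|\ge\tfrac h2\min\{|S|,\,m-|S|\}.\tag{3}$$
For $|S|>m/2$, this follows by applying the definition to $\mathcal V\setminus(S\cup N(S))$, whose neighbors lie in $N(S)$.

The next two assumptions are used only where stated.

**Assumption 1 (Few Short Cycles).** For an integer $r\ge2$, every ball of radius $3r$ in $\mathbb G$ contains at most one cycle and at most $m/2$ agents.

**Assumption 2 (Spectral Expansion).** The graph is $\Delta$-regular, and all adjacency eigenvalues except the largest have modulus at most $\varepsilon_0\Delta$. Here $\varepsilon_0\le1/2$ is an absolute constant, fixed in the proof of Theorem 3.

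**Lemma 2** [10, Theorem 1.4]. *Let $y_i$ be finitely many independent, finitely supported random vectors with $\sum\mathbb E\,y_iy_i'\preceq\alpha I$ and $\mathbb E\|y_i\|^2\le\epsilon$. Then $\|\sum y_iy_i'\|\le(\sqrt\alpha+\sqrt\epsilon)^2$ with positive probability.*

The theorem is stated in [10] for $\sum\mathbb E\,y_iy_i'=I$. The form above follows by scaling and adding short deterministic vectors.

## 4. Designs and Main Results

### 4.1 Proposed Design

Fix a set $B\subset\mathcal V$ of *hubs* and an integer $\ell\ge2$. A *comb* rooted at a hub $i=v_0$ consists of a path $v_0v_1\cdots v_\ell$ with $v_1,\dots,v_\ell\notin B$, together with a hub $j_t$ adjacent to $v_t$ for each $t\ge1$. The *teeth* $j_t$ need not be distinct. The *row* of the comb is $\frac1\ell\sum_te_{j_t}'$, a probability vector on $B$.

The design below uses one comb to tie one coordinate of its root to, approximately, the average over its teeth. This costs exactly one agreement beyond those needed to locate the comb's own agents.

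**Lemma 3.** *Suppose that every agent outside $B$ is adjacent to a hub. Let $B_0\subset B$. For each $i\in B_0$ and $k\in\{1,2,3\}$, let a comb rooted at $i$ be given, with all paths disjoint outside $B$. Let $Q_k$ be the $B_0\times B$ matrix formed by the rows of the $k$-th combs, and suppose that for some $\sigma\in(0,1]$,*
$$\|z|_{B_0}-Q_kz\|\ge\sigma\operatorname{dist}(z,\mathbb R\mathbf 1)\qquad(z\in\mathbb R^B,\ k=1,2,3).\tag{4}$$
*Then for every $n\ge2$ there is a design of size at most $n(m-|B\setminus B_0|)$ and rate at least $c(\ell,\sigma,\Delta)>0$.*

*Proof.* In a block-diagonal sum of designs, the sizes add and the rate is the smallest of the rates. It therefore suffices to treat $n\in\{2,3\}$. We use only the combs with $k\le n$. Every non-hub outside these combs is tied to an adjacent hub by $I_n$.

Let $k^+$ be the cyclic successor of $k$ in $\{1,\dots,n\}$. For a $k$-th comb put
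$$\eta=\frac{\sigma}{2\sqrt\Delta},\qquad \tau_t=\frac{2t-\ell-1}{\ell},\qquad w_t=\frac{e_k+\eta\tau_te_{k^+}}{\ell},\qquad u_t=w_t+\dots+w_\ell .$$
Place the following rows:

- $u_t'$ on the edge $v_{t-1}v_t$ and $w_t'$ on the edge $v_tj_t$, for every $t$;
- $e_{k^+}'$ on the edge $v_\ell j_\ell$;
- if $n=3$, the remaining coordinate row on every edge $v_tj_t$.

Each comb receives $n\ell+1$ rows, so the size is at most $n(m-|B|)+n|B_0|$.

Given $x$, translate it so that its mean over $B$ is zero. Let $z^k\in\mathbb R^B$ collect the $k$-th coordinates of the hubs, and let $z$ be the stack of these vectors. Call $a'(x_i-x_j)$ the *residual* of a row $a'$ on the edge $ij$, and let $\rho^2$ be the sum of the squared residuals. An edge carries at most three rows, each of squared norm at most 2, so $\rho^2\le6x'Lx$.

Since $u_1=e_k$ and $u_t-u_{t+1}=w_t$, the residuals along a comb telescope:
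$$\sum_{t=1}^\ell\big[u_t'(x_{v_{t-1}}-x_{v_t})+w_t'(x_{v_t}-x_{j_t})\big]=z_i^k-(Q_kz^k)_i-\eta(\tilde Q_kz^{k^+})_i .$$
Here $\tilde Q_k$ has rows $\frac1\ell\sum_t\tau_te_{j_t}'$. Its absolute row sums are at most 1 and its absolute column sums are at most $\Delta$. Hence $\eta\|\tilde Q_k\|\le\sigma/2$. Taking Euclidean norms over all combs and using (4) gives
$$\sigma\|z\|\le\sqrt{2\ell}\,\rho+\tfrac\sigma2\|z\|,$$
so $\|z\|\le C\rho$.

The rows on $v_{t-1}v_t$ and $v_tj_t$ together span $\mathbb R^n$. For $t<\ell$ this holds because $\tau_t$ is strictly increasing, so $u_t$ and $w_t$ are not parallel. For $t=\ell$ the extra row supplies the missing direction. Therefore $\|x_{v_t}\|$ is at most $C$ times the sum of $\|x_{v_{t-1}}\|$, $\|x_{j_t}\|$ and the absolute residuals on these two edges. An agent tied by $I_n$ satisfies a similar bound.

Induct on $t$ and sum squares, noting that each hub occurs at most $2\Delta$ times. This gives $\|x\|\le C\rho$. Thus $\operatorname{dist}(x,\mathcal C)^2\le Cx'Lx$, with $C$ depending only on $\ell,\sigma,\Delta$. ∎

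### 4.2 Well-Configured Designs on a Prescribed Graph

**Theorem 1 (No Redundancy).** *There is an absolute constant $c>0$ such that, for every connected graph $\mathbb G$ and every $n\ge2$,*
$$\gamma_n\big(\mathbb G,\,n(m-1)\big)\ \ge\ \frac{c\,h^6}{\log^2m}.$$

The proof contracts $\mathbb G$ onto an auxiliary graph, using small connected pieces. Three lemmas are needed. The first supplies the auxiliary graphs.

**Lemma 4.** *There are absolute constants $d_0,c_0>0$ and graphs $\mathbb F_1,\mathbb F_2,\dots$ of maximum degree at most $d_0$ with the following properties. Their orders satisfy $q_a<q_{a+1}\le3q_a$. For every $n\ge2$, $\mathbb F_a$ has a design of size at most $n(q_a-1)$ and rate at least $c_0$.*

*Proof.* Let $B$ be the vertex set of the complete binary tree of depth $a$. Let $p(i)$ be the parent of $i$, and let $B_0$ be $B$ without the root. On every level below the root, place a 3-regular multigraph whose Laplacian gap is at least an absolute constant $g>0$. Such multigraphs exist because cubic expanders exist in all large even orders. Let $\Lambda$ be the Laplacian of their union on $B$, and fix an integer $\kappa\ge4/g$.

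Define $(Dz)_i=z_i-z_{p(i)}$ for $i\in B_0$, let $Dz$ vanish at the root, and put $M=D+\kappa\Lambda$. Let $\mathcal R$ be the space of vectors that are constant on each level. Both $D$ and $\Lambda$ preserve $\mathcal R$. They also preserve $\mathcal R^\perp$, the space of vectors with zero sum on each level.

On $\mathcal R^\perp$ we have $\|Mz\|\ge(4-\|D\|)\|z\|\ge\|z\|$, because $\|D\|\le1+\sqrt2$. On $\mathcal R$ we have $M=D$. After subtracting a constant, a vector $z\in\mathcal R$ vanishes on the leaves. Then $\sum_{B_0}z_{p(i)}^2=2\|z\|^2$, so $\|Dz\|\ge(\sqrt2-1)\|z\|$. Combining the two orthogonal parts,
$$\|Mz\|\ge(\sqrt2-1)\operatorname{dist}(z,\mathbb R\mathbf 1)\qquad\text{for all }z.$$

Put $\ell=1+3\kappa$. Starting from $B$ with no edges, attach three combs on new vertices to each $i\in B_0$. Their teeth are $p(i)$ once and each of the three level neighbors of $i$ exactly $\kappa$ times. The resulting graph $\mathbb F_a$ has bounded degree and $q_a=|B|+3\ell(|B|-1)$ vertices, where $|B|=2^{a+1}-1$. Since $z|_{B_0}-Q_kz=\ell^{-1}(Mz)|_{B_0}$, Lemma 3 applies. ∎

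The second lemma follows the procedure of [8]. We include the proof because the exact sizes of the sets matter.

**Lemma 5.** *Let $T=\lceil C_0h^{-1}\log m\rceil$, where $C_0$ is a sufficiently large absolute constant. Let $\mathbb F$ have $q$ vertices and maximum degree at most $d_0$, with $qT\le hm/64$. Then $\mathbb G$ contains disjoint connected sets $W_u$, $u\in\mathbb F$, each of size $T$, such that an edge joins $W_u$ and $W_v$ whenever $uv$ is an edge of $\mathbb F$.*

*Proof.* Maintain a partition $\mathcal V=Z\cup W\cup U$, starting from $U=\mathcal V$. The set $W$ is a union of sets $W_u$ that represent an induced subgraph of $\mathbb F$ in the required way. Until all of $\mathbb F$ is represented, make the first applicable move.

(a) If some $S\subset U$ satisfies $0<|S|\le|U|/2$ and $|N(S)\cap U|<\frac h8|S|$, move $S$ to $Z$.

(b) If some $W_u$ has no neighbor in $U$, move $W_u$ to $Z$.

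(c) Otherwise choose an unrepresented vertex $v$. Balls in $\mathbb G[U]$ grow by a factor $1+h/8$ until they exceed $|U|/2$, so $\mathbb G[U]$ has diameter $O(h^{-1}\log m)$. For each represented neighbor $u$ of $v$, choose a vertex of $U\cap N(W_u)$. Join these to one vertex of $U$ by shortest paths in $\mathbb G[U]$. Enlarge the union to a connected set $W_v\subset U$ of size $T$, and move it to $W$.

All moves preserve $|N(Z)\cap U|\le\frac h8|Z|$. We claim that they also preserve $|Z|\le m/8$. A move adds at most $m/2$ vertices to $Z$, so afterwards $|Z|\le5m/8$. Then (3) gives
$$\tfrac h4|Z|\le|N(Z)|\le\tfrac h8|Z|+qT,$$
and the claim follows.

In particular $|U|\ge m/2\ge T$ throughout, so the enlargement in (c) is possible. Every move shrinks $U$, so the process ends, with all of $\mathbb F$ represented. ∎

The third lemma distributes the remaining agents. The rounding steps and the potential are those of [9]. What we need from them is that the logarithmic loss is additive.

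**Lemma 6.** *Let $W_1,\dots,W_q$ be disjoint connected sets of size $T$, with $qT\ge\beta m$, and put $K=4/(h\beta)$. Then $\mathcal V$ has a partition into connected sets $V_u\supset W_u$ with $|V_u|\le K(T+\log_2q)$.*

*Proof.* We first route one unit of flow from every agent to $W=\bigcup W_u$, with at most $K$ units through each vertex. By max-flow min-cut, it suffices to show that $K|Z|+|Y|\ge m$ for every vertex set $Z$, where $Y$ is the set of vertices connected to $W\setminus Z$ in $\mathbb G-Z$. This is clear if $|Z|\ge\beta m/2$. Otherwise $|Y|\ge\beta m/2$. Since $N(Y)\subset Z$, inequality (3) gives $|Z|\ge\frac{h\beta}4(m-|Y|)$, as required.

Stop the flow at its first visit to $W$, cancel directed cycles, and contract each $W_u$ to a sink, merging parallel arcs. The *load* $c_s$ of a sink $s$ is its number of agents plus its inflow. Initially $c_s\le KT$, and every non-sink has outflow at most $K$.

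Consider the digraph of arcs with positive flow, together with the reversals of the arcs that enter sinks. While non-sinks remain, apply the first applicable step.

(a) If a non-sink sends all its flow directly to one sink, merge it into that sink. The sink stays connected and no load changes.

(b) If there is a simple directed cycle of length at least three, decrease the flow on its forward arcs and increase it equally on the arcs traversed in reverse. Continue until an arc vanishes. Flow balance and loads are preserved, and no outflow increases.

(c) Otherwise take a strongly connected component that is reachable from a non-sink and has no outgoing arc. It has at least two vertices, and its only simple cycles consist of a sink arc and its reversal. It is therefore a tree whose edges join non-sinks to sinks.

Since (a) does not apply, the leaves of this tree are sinks. So some sink $s$ is fed by only one vertex $v$, and $v$ also feeds another sink $\hat s$. Let the two flows be $\phi$ and $\hat\phi$, so that $\phi+\hat\phi\le K$. If $c_s+\hat\phi\le c_{\hat s}$, redirect $\hat\phi$ to $s$. Otherwise redirect $\phi$ to $\hat s$ and *retire* $s$, which now has no inflow and never changes again.

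The potential $\Phi=\sum2^{c_s/K}$, summed over unretired sinks, never increases. In the first case of (c) this follows from convexity. In the second case,
$$2^{(c_{\hat s}+\phi)/K}\le2\cdot2^{(c_{\hat s}-\hat\phi)/K}\le2^{c_{\hat s}/K}+2^{c_s/K}.$$
Initially $\Phi\le q2^T$, so no load ever exceeds $K(T+\log_2q)$. Each step reduces the number of arcs. The process therefore ends, and the final sinks form the required partition. ∎

**Proof of Theorem 1.** Take $T$ from Lemma 5. If $q_1T>hm/64$, then $m\le Ch^{-2}\log m$. In this case it suffices to put $I_n$ on a spanning tree, which has rate at least $m^{-2}$.

Otherwise choose $\mathbb F=\mathbb F_a$ whose order $q$ satisfies $hm/192<qT\le hm/64$. Lemmas 5 and 6 partition $\mathcal V$ into connected sets $V_u$ of size at most $s=Ch^{-3}\log m$, with an edge between $V_u$ and $V_v$ for every edge $uv$ of $\mathbb F$.

Put $I_n$ on a spanning tree of each $V_u$. Copy the matrix of each edge $uv$ in Lemma 4 onto one edge between $V_u$ and $V_v$. The size is at most $n(m-q)+n(q-1)=n(m-1)$.

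Given $x$, let $y_u$ be the state of one agent of $V_u$, and let $E_u$ be the contribution of the tree in $V_u$ to $x'Lx$. Cauchy–Schwarz along the tree gives $\|x_i-y_u\|^2\le sE_u$ for $i\in V_u$. Hence $y'L_{\mathbb F}\,y\le3d_0s\,x'Lx$. If $\bar y$ is the mean of the $y_u$, then
$$\sum_i\|x_i-\bar y\|^2\le2s^2\sum_uE_u+2s\sum_u\|y_u-\bar y\|^2\le\Big(2+\frac{6d_0}{c_0}\Big)s^2\,x'Lx .$$
The rate is therefore at least $c/s^2$. ∎

### 4.3 An Obstruction below $nm$ Agreements

**Theorem 2 (Fewer than $n$ Redundant Agreements).** *Under Assumption 1, for every $n\ge1$,*
$$\gamma_n(\mathbb G,\,nm-1)\le\frac{\pi^2\Delta}{r^2}.$$

On $\mathbb G$ itself, translations account for the excess of unknowns over equations. The proof transfers this excess to a tree-like cover, where it produces a slow mode that can be localized.

*Proof.* Fix a design of size $R<nm$.

*Step 1: the cover.* Call a cycle *short* if its length is at most $2r$. Distinct short cycles are more than $2r$ apart, since otherwise both lie in a ball of radius $3r$. Contract each short cycle to a vertex, obtaining a multigraph $X$.

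A path or cycle of length at most $2r$ in $X$ meets at most one contracted vertex. A cycle of that length would thus give either an uncontracted short cycle of $\mathbb G$, or two cycles in a ball of radius $2r$. Hence $X$ has girth greater than $2r$. Also, the agents in a ball of radius $r$ of $X$ lie in a ball of radius $2r$ of $\mathbb G$, so they number at most $m/2$.

Let $\tilde X$ be the universal covering tree of $X$. Re-expand its contracted vertices into cycles. This gives a covering graph $\tilde{\mathbb G}$ of $\mathbb G$ whose deck group acts freely and transitively on every vertex fiber and edge fiber.

Orient the edges of $\mathbb G$ and write $P_e=U_e'U_e$, where $U_e$ has orthonormal rows. On square-summable states of $\tilde{\mathbb G}$, define $(\delta\psi)_{uv}=U_e(\psi_u-\psi_v)$ for each lift $uv$ of $e$. Then $\|\delta\|^2\le2\Delta$.

*Step 2: a slow mode on the cover.* For a deck-invariant operator $S$, let $\operatorname{Tr}S$ be the sum of the traces of its diagonal blocks over one lift of each vertex, or of each edge, as appropriate.

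If $S_1,S_2$ are invariant operators of finite range between the vertex and edge spaces, then $\operatorname{Tr}S_1S_2=\operatorname{Tr}S_2S_1$. Indeed, both sides sum the same block traces over the orbits of vertex–edge pairs. Thus $\operatorname{Tr}(\delta'\delta)^k=\operatorname{Tr}(\delta\delta')^k$ for $k\ge1$. The two identity operators have traces $nm$ and $R$. Consequently, for every $k$,
$$\operatorname{Tr}\Big(I-\frac{\delta'\delta}{2\Delta}\Big)^k=nm-R+\operatorname{Tr}\Big(I-\frac{\delta\delta'}{2\Delta}\Big)^k\ge1 .$$
If $\delta'\delta\succeq\epsilon I$ for some $\epsilon>0$, the left side would tend to zero. So for every $\epsilon>0$ there is a finitely supported $\psi\neq0$ with $\|\delta\psi\|^2\le\epsilon\|\psi\|^2$.

*Step 3: localization.* Root $\tilde X$, and let $|v|$ be the depth of the image of $v$ in $\tilde X$. Define $\varphi(j)=\sqrt{2/r}\,\sin(\pi j/r)$ for $0<j<r$, and $\varphi(j)=0$ otherwise. Then
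$$\sum_j\varphi(j)^2=1,\qquad\sum_j\varphi(j)\varphi(j+1)=\cos(\pi/r).$$
For $k\in\mathbb Z$ put $\psi^{(k)}_v=\varphi(|v|-k)\psi_v$, so that $\sum_k\|\psi^{(k)}\|^2=\|\psi\|^2$. Expanding the squares edge by edge gives
$$\sum_k\|\delta\psi^{(k)}\|^2=\|\delta\psi\|^2+2\Big(1-\cos\frac\pi r\Big)\sum_{uv:\,|u|\ne|v|}\psi_u'P_{uv}\psi_v\le\Big(\epsilon+\frac{\pi^2\Delta}{2r^2}\Big)\|\psi\|^2 .$$
Some nonzero $\psi^{(k)}$ therefore has Rayleigh quotient at most $\epsilon+\pi^2\Delta/(2r^2)$.

The vertices of $\tilde X$ at depths $k+1,\dots,k+r-1$ form subtrees of radius at most $r-2$, with no edges between them. So the restriction of $\psi^{(k)}$ to one of these subtrees is nonzero and satisfies the same bound. By the girth bound, this subtree maps isomorphically onto an induced subgraph of $X$. The restriction thus descends to a state $x$ on $\mathbb G$ with the same norm and the same quadratic form.

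The support of $x$ contains at most $m/2$ agents. Cauchy–Schwarz then gives $\operatorname{dist}(x,\mathcal C)^2\ge\|x\|^2/2$. Hence $\gamma\le2\epsilon+\pi^2\Delta/r^2$, and we let $\epsilon\to0$. ∎

### 4.4 Special Case of Exactly $nm$ Agreements

**Theorem 3 ($n$ Redundant Agreements).** *Under Assumption 2, for every $n\ge2$,*
$$\gamma_n(\mathbb G,\,nm)\ge c(\Delta)>0 .$$

*Proof.* We verify the hypotheses of Lemma 3 with $B_0=B$, $\ell=144$ and $\sigma=1/2$.

Put $\theta=1/(2\ell+1)$ and $p_t=p_0(1+1/\ell)^t$, where $p_0$ is determined by $p_0+3\sum_{t=1}^\ell p_t=1$. Assign each agent independently to $B$ with probability $p_0$, or to a class $V_{k,t}$ with probability $p_t$, for $1\le k\le3$ and $1\le t\le\ell$. Write $V_{k,0}=B$.

Call an agent *bad* if its number of neighbors in some class $V_{k,t}$, $t\geq0$, lies outside $[(1-\theta)p_t\Delta,(1+\theta)p_t\Delta]$. By Chernoff's bound this event has probability at most $Ce^{-c\Delta}$, with absolute constants. It is independent of all but at most $\Delta^2$ of the other such events. The least adjacency eigenvalue is at most $-1$, so $\Delta\ge1/\varepsilon_0$. Fix $\varepsilon_0\le p_0/8$ small enough that the Lovász local lemma applies. Then there is an assignment with no bad agent.

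Each vertex of $V_{k,t-1}$ has at least $(1-\theta)p_t\Delta$ neighbors in $V_{k,t}$. Each vertex of $V_{k,t}$ has at most $(1+\theta)p_{t-1}\Delta$ neighbors in $V_{k,t-1}$. These two numbers are equal, so Hall's theorem matches $V_{k,t-1}$ into $V_{k,t}$. Following the matchings gives three paths of length $\ell$ from every hub, all disjoint outside $B$.

Fix $k$. Let each path vertex choose its tooth independently and uniformly among its hub neighbors. Then $\mathbb EQ_k=\frac1\ell\sum_tS_t$, where row $i$ of $S_t$ is uniform on the hub neighbors of the $t$-th vertex of the path from $i$.

Let $z\in\mathbb R^B$ have sum zero, and extend it by zero to $\mathcal V$. The entries of $S_tz$ are distinct entries of the adjacency matrix applied to $z$, each divided by at least $p_0\Delta/2$. Therefore
$$\|(\mathbb EQ_k)z\|\le\frac{2\varepsilon_0}{p_0}\|z\|\le\frac14\|z\| .$$

The column sums of $S_t$ are at most
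$$\frac{(1+\theta)p_t}{(1-\theta)p_0}=\Big(1+\frac1\ell\Big)^{t+1}\le4 .$$
The rows $y_i'$ of $Q_k-\mathbb EQ_k$ are independent, and $\mathbb E\,y_iy_i'\preceq\ell^{-2}\sum_t\operatorname{diag}S_t(i,\cdot)$. Hence $\mathbb E\|y_i\|^2\le1/\ell$ and $\sum_i\mathbb E\,y_iy_i'\preceq(4/\ell)I$. By Lemma 2, some choice of teeth satisfies
$$\|Q_k-\mathbb EQ_k\|\le3/\sqrt\ell=1/4 .$$
For this choice, $\|z-Q_kz\|\ge\frac12\|z\|$ whenever $z\perp\mathbf 1$. Since $Q_k\mathbf 1=\mathbf 1$, condition (4) holds. Every agent has a hub neighbor, so Lemma 3 applies. ∎

## 5. Examples

### 5.1 Multi-Agent Formation Control

The three theorems determine the order of the best rate for every budget on a typical regular network.

**Corollary 1 (Sharp Threshold).** *Fix a sufficiently large $\Delta$. With probability tending to one, a uniformly random $\Delta$-regular graph on $m$ agents satisfies, for all $n\ge2$ and all integers $R\ge 0$,*
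$$\gamma_n(\mathbb G,R)=\begin{cases}0,&R<nm-n,\\ \Theta(1/\log^2m),&nm-n\le R<nm,\\ \Theta(1),&R\ge nm.\end{cases}$$
*The implied constants depend only on $\Delta$. The same holds for all large non-bipartite Ramanujan graphs of [11] of sufficiently large fixed degree.*

*Proof.* With probability tending to one, the nontrivial adjacency eigenvalues have modulus at most $2\sqrt{\Delta-1}+1$ [12], and every ball of radius $\lfloor\frac15\log_{\Delta-1}m\rfloor$ contains at most one cycle [13, Lemma 2.1]. The graphs of [11] satisfy the same eigenvalue bound and have girth $\Omega(\log m)$.

In both cases Assumption 2 holds, and Assumption 1 holds with $r=\Theta(\log m)$. The spectral bound also shows that at least $\Delta|S|/4$ edges leave any set $S$ with $|S|\le m/2$, so $h\ge1/4$. Now apply Lemma 1, Theorems 1–3 and the bound $\gamma\le2\Delta$. ∎

By Remark 1, ordinary consensus with at most $nm$ scalar agreements has rate $O(1/m)$ on these graphs.

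### 5.2 Multi-Agent Optimization with Formation Control

To minimize $f(x)=\sum_if_i(x_i)$ subject to (1), the algorithm of [1] runs
$$\dot x=-\nabla f(x)-L\lambda-L(x-x^\circ),\qquad\dot\lambda=L(x-x^\circ).\tag{5}$$
All designs of positive rate define the same optimization problem, so the design affects only the speed.

**Corollary 2 (Optimization).** *Let each $f_i$ be $\mu$-strongly convex with a $\nu$-Lipschitz gradient, and let $\mathbb G$ be as in Corollary 1. For $n\geq2$, the flow (5) converges exponentially:*

- *with exponent $\Omega(1/\log^4m)$, for some well-configured design of positive rate;*
- *with exponent $\Omega(1)$, for some design of positive rate and size at most $nm$.*

*For $f_i=\frac12\|x_i\|^2$, every design of positive rate and size below $nm$ has worst-case exponent $O(1/\log^4m)$.*

*Proof.* We use a standard Lyapunov function with a cross term, as in [14]. Let $x^*$ be the optimum. Since $\nabla f(x^*)\perp\ker L$, there is $\lambda^*$ with $\nabla f(x^*)+L\lambda^*=0$. Put $\xi=x-x^*$, and let $\zeta$ be the projection of $\lambda-\lambda^*$ onto $\operatorname{image}L$. Then
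$$\dot\xi=-v-L\zeta,\qquad\dot\zeta=L\xi,\qquad v=\nabla f(x)-\nabla f(x^*)+L\xi,$$
where $\xi'v\ge\mu\|\xi\|^2$ and $\|v\|\le(\nu+2\Delta)\|\xi\|$.

For a small $\epsilon=\epsilon(\mu,\nu,\Delta)$, the function $V=\frac12\|\xi\|^2+\frac12\|\zeta\|^2+\epsilon\xi'L\zeta$ is comparable to $\|\xi\|^2+\|\zeta\|^2$, and
$$\dot V\le-\mu\|\xi\|^2+\epsilon\big(\tfrac12\|v\|^2+\|L\xi\|^2\big)-\tfrac\epsilon2\|L\zeta\|^2\le-c\gamma^2V .$$
With Corollary 1, this gives both lower bounds.

For the quadratic objectives, an eigenvector of $L$ with eigenvalue $\gamma$ gives modes $e^{st}$ with $s^2+(1+\gamma)s+\gamma^2=0$. When $\gamma\le1$, this polynomial is positive at $0$ and nonpositive at $-\gamma^2$. Some trajectory therefore has exponent at most $\gamma^2$, and Corollary 1 gives the upper bound. ∎

## 6. Conclusion & Discussion

On typical regular networks of large fixed degree, the well-configured assumption slows ordinary consensus by a factor of order at least $m$. It slows optimally designed edge agreements by only $\Theta(\log^2m)$. Allowing $n-1$ redundant agreements does not remove this loss, while allowing $n$ does.

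The designs are chosen centrally, their constants are far from practical, and Theorem 3 is an existence statement. Two questions remain open: the best power of $h$ in Theorem 1, and whether Theorem 3 holds on every bounded-degree expander.
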